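# Attaining Every Cost Between the Jensen Bounds for Fixed-Time Leapfrog Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jensen's inequality gives a lower and an upper bound on the expected cost of an accepted Hamiltonian Monte Carlo proposal. Minimizing these bounds gives the target acceptance probabilities 0.651 and 0.801. We show that, for the leapfrog integrator with a nonrandom integration time, the bounds cannot be improved. Subject to mild regularity, every family of error laws with the symmetry forced by reversibility, together with every cost curve between the bounds, is a high-dimensional limit. The targets have Hessians converging uniformly to the identity, and the integration times grow. For Gaussian errors, time $\pi/2$ and a bounded condition number suffice. Minimizing the upper bound is therefore minimax among rules that use only the limiting laws of the error. Under the usual Gaussian error law this selects 0.801, with worst-case loss factor 1.22, while the true optimum can lie anywhere between 0.385 and 0.863. Without that law, every fixed target acceptance probability can lose an arbitrarily large factor.

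---

Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) proposes moves by integrating Hamilton's equations numerically, and rejects some of them according to the error made in the Hamiltonian. A larger step size makes proposals cheaper and rejections more frequent. The usual compromise is to aim for a fixed average acceptance probability.

Beskos et al. (2013) obtained the value 0.651 by minimizing a lower bound on the cost for product targets, on which the error is asymptotically Gaussian. Betancourt, Byrne and Girolami (2014) added an upper bound, minimized at 0.801, and proposed the range 0.6 to 0.9 for arbitrary targets. The Gaussian error law has since been proved for anisotropic Gaussian targets (Calvo et al., 2021) and for general one-step proposals on scaled products (Dobson et al., 2026). Unusual optimal rates are known for random walk Metropolis (Bédard, 2008; Sherlock and Roberts, 2009) and for rough or nonsmooth targets (Vogrinc and Kendall, 2021; Dinh et al., 2024). These results leave open whether the gap between the two bounds is real, and whether smoothness and good conditioning force a Gaussian error. We answer both questions by determining all the scaling limits, in the sense of Section 1, that leapfrog can have.

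We first list the constraints that any limit must satisfy. We then prescribe the error of a system of driven oscillators and show how a high-dimensional leapfrog trajectory can supply the driving. This gives the main theorem and its consequences for tuning, after which we discuss what the examples do not cover.

## 1. Constraining the Cost of a Transition

Let the target be proportional to $e^{-V(q)}$, let $H=V(q)+\frac12|p|^2$, and let $R$ reverse the momentum. The proposal $\Psi$ consists of $n$ leapfrog (velocity Verlet) steps of size $\epsilon=\tau/n$, followed by $R$. The Hamiltonian error is $\Delta=H-H\circ\Psi$. With $(q,p)$ drawn from the density proportional to $e^{-H}$, set

$$
a=\mathbb E\min(1,e^{\Delta}),\qquad
N=\mathbb E\,\frac1{\mathbb E[\min(1,e^\Delta)\mid q]},\qquad
U=\mathbb E\max(1,e^{-\Delta}).
$$

The expected number of proposals up to the first acceptance is $N$, so the *cost* is $nN=\tau N/\epsilon$. The bounds of Beskos et al. and Betancourt et al. are

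$$1/a\le N\le U. \tag{1}$$

Since $\Psi$ is a volume-preserving involution, the law $\lambda$ of $\Delta$ satisfies

$$\int\varphi(-x)\,\lambda(dx)=\int\varphi(x)e^x\,\lambda(dx)\qquad\text{for all }\varphi\ge0. \tag{2}$$

We call such laws *balanced*. Equation (2) has the form of the fluctuation relation of Crooks (1999). The balanced Gaussian laws are $\mathcal N(-\sigma^2/2,\sigma^2)$.

An **error profile** is a weakly continuous family $(\lambda_\ell)_{\ell>0}$ of balanced laws such that $U(\ell)$ is finite and continuous and $\ell a(\ell)\to0$ as $\ell\to\infty$. Here $a(\ell)$ and $U(\ell)$ are computed from $\lambda_\ell$. A **cost profile** for it is a continuous function $N(\ell)$ with $1/a(\ell)\le N(\ell)\le U(\ell)$.

Consider potentials $V_j$, times $\tau_j$ and reference step sizes $\epsilon_j$ with $\epsilon_j/\tau_j\to0$. Write a choice of step size for the $j$th problem as $\ell_j\epsilon_j$. The sequence *has error profile* $(\lambda_\ell)$ if:

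* **(a)** whenever $\ell_j\to\ell\in(0,\infty)$, the law of $\Delta$ tends to $\lambda_\ell$ and $U\to U(\ell)$;
* **(b)** whenever $\ell_j\to\infty$, we have $\ell_j a\to0$.

It *has cost profile* $N(\cdot)$ if also $N\to N(\ell)$ in (a). Condition (b) ensures that no better step size exists beyond the scale under study.

The requirements on profiles are necessary for such convergence. Relations (1) and (2) pass to the limit, and a diagonal argument gives continuity from (a) and the decay of $\ell a(\ell)$ from (b). We will show that they are also sufficient.

## 2. Prescribing the Hamiltonian Error

In high dimension the leapfrog discretization acts on the radius of a Gaussian block as a constant force proportional to $\epsilon^2$. We arrange for this force to send a few radii on a long, nearly deterministic excursion that closes at time $\tau$. During the excursion the radii encode both the elapsed time and the step size. Through the potential they can then drive other coordinates in any way we choose, and the energy those coordinates lose is the Hamiltonian error.

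The lemmas that make this precise are proved in Appendix A. The statements in Section 3 can be read without them.

### 2.1 Interpolating Between the Bounds

We work on a probability space with two independent infinite sequences of standard normal variables, called position and momentum variables. They include $y_1,y_2,\dots$ and $w_1,w_2,\dots$ respectively, with infinitely many to spare. Let $\mathcal F$ be generated by the position variables.

For a random variable $X$ with $\mathbb Ee^{-X}<\infty$, define $a[X]$, $N[X]$ and $U[X]$ as above, conditioning on $\mathcal F$ in place of $q$. We say that $X$ *represents* $\Delta$ if the conditional law of $X$ given $\mathcal F$ is distributed as that of $\Delta$ given $q$. Put

$$\operatorname{dist}(X,X')=\mathbb E\,|e^{-X}-e^{-X'}|.$$

Convergence in this metric means convergence in probability together with uniform integrability of $e^{-X}$.

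**Lemma 1.** *The law of $X$ and the numbers $N[X]$ and $U[X]$ are continuous in this metric, and $a[X]$ is 1-Lipschitz.*

Beskos et al. (2013, Section 3.5) observed that the error splits into a part determined by the position and a part due to the momentum. Varying this split moves $N$ across the whole interval (1). Fix an error profile and a cost profile, and let $Q_\ell$ be the quantile function of $\lambda_\ell$. Let $\Phi$ be the standard normal distribution function and $J\subset(0,\infty)$ a compact interval.

**Lemma 2.** *The variable*
$$g_{\ell,\rho}=Q_\ell\big(\Phi(\sqrt\rho\,y_1+\sqrt{1-\rho}\,w_2)\big)$$
*has law $\lambda_\ell$ and is continuous in $(\ell,\rho)\in(0,\infty)\times[0,1]$. For every $\delta>0$ there is a continuous $\rho:J\to[0,1]$ such that $g_\ell=g_{\ell,\rho(\ell)}$ satisfies $|N[g_\ell]-N(\ell)|\le\delta$ on $J$.*

### 2.2 Producing an Error with Driven Oscillators

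Write $z=(y,w)\in\mathbb R^{2m}$ and $h(z)=\frac12|z|^2$. A *protocol* consists of frequencies $\nu_1,\dots,\nu_m>0$ and a smooth function $P(\ell,s,y)$, for $0\le s\le2\pi$, with three properties:

* $P$ and each of its derivatives are bounded;
* $P$ is unchanged by $s\mapsto2\pi-s$;
* for $s\le\pi$, $P$ vanishes unless $(\ell,s)$ lies in a fixed compact subset of $(0,\infty)\times(0,\pi)$.

Starting from the standard normal vector $z(0)=(y,w)$, solve

$$y_i'=\nu_iw_i,\qquad w_i'=-\nu_i\big(y_i+\partial_{y_i}P(\ell,s,y)\big), \tag{3}$$

and set $W_\ell=h(z(0))-h(z(2\pi))$.

The next two lemmas show that $W_\ell$ can approximate $g_\ell$. The first rests on a rearrangement lemma of Katok (1973). The second is a version of the principle that time-dependent potentials approximately generate all Hamiltonian maps (Turaev, 2003; Berger and Turaev, 2022; Kazandjian et al., 2025). We prove it directly because we need small forces and control of the tails.

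**Lemma 3.** *For every $\delta>0$ there are $m\ge2$ and a smooth Hamiltonian $K(\ell,s,z)$, compactly supported in $(0,\infty)\times(0,\pi)\times\mathbb R^{2m}$, whose flow maps $A_\ell$ from $s=0$ to $s=\pi$ satisfy*
$$\operatorname{dist}\big(h-h\circ A_\ell^{-1}RA_\ell,\;g_\ell\big)<\delta\qquad(\ell\in J).$$

**Lemma 4.** *Fix such a $K$. For even $L$ let $M=L^{m+1}$ and $\nu_i=M+L^i$. There are protocols with these frequencies such that, as $L\to\infty$, we have $\|\nabla_y^kP\|_\infty=O(1/M)$ for each $k$, and $W_\ell\to h-h\circ A_\ell^{-1}RA_\ell$ uniformly on $J$.*

Gaussian errors need only two slow oscillators.

**Lemma 5.** *If every $\lambda_\ell$ is Gaussian, then for every $\delta>0$ there is a protocol with $m=2$, $\nu=(\frac12,1)$, $\|\nabla_y^2P\|_\infty<\delta$ and $\operatorname{dist}(W_\ell,g_\ell)<\delta$ on $J$.*

### 2.3 Driving the Oscillators with the Leapfrog Integrator

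Fix frequencies $\nu_i$ and an integer $M\ge0$, and let $T=M+\frac14$ and $\tau=2\pi T$. For $q=(x_1,\dots,x_5,v)\in(\mathbb R^d)^5\times\mathbb R^m$ define

$$
V(q)=\frac12\sum_{b=1}^5|x_b|^2+\frac12|y|^2+f(r,y),\qquad
r_b=\frac{|x_b|^2-d}{2\sqrt d},\qquad y_i=\frac{\nu_i}{T}v_i. \tag{4}
$$

The function $f$ is smooth and bounded, with bounded derivatives. It does not depend on $d$, and $\partial_{r_b}f=0$ when $|r_b|$ is large.

To describe the limit $d\to\infty$, draw $(r(0),y(0))$ from the density proportional to $\exp(-|r|^2-\frac12|y|^2-f)$, using position variables. Using momentum variables, draw independent $\dot r_b(0),w_i(0)\sim\mathcal N(0,1)$ and $\eta_b\sim\mathcal N(0,\frac12)$. For $\theta>0$ solve

$$
\ddot r_b=\theta+2r_b(0)+2\eta_b-4r_b-\partial_{r_b}f,\qquad
\dot y_i=\frac{\nu_i}Tw_i,\qquad \dot w_i=-\frac{\nu_i}T(y_i+\partial_{y_i}f), \tag{5}
$$

and set $\Delta_\theta=\theta\sum_b(r_b(0)-r_b(\tau))$.

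**Lemma 6.** *Let $\theta=\epsilon^2\sqrt d/4$. The leapfrog error for (4) is represented by a variable whose distance from $\Delta_\theta$ tends to zero as $d\to\infty$, uniformly for $\theta$ in compact subsets of $(0,\infty)$.*

Taking $\theta$ large produces the excursion. Let $\omega_b=(2M+b)/T$, so that $\omega_b>2$ and $\omega_b\tau\in2\pi\mathbb Z$, and put $\Omega=\omega_5^2-4$. All norms of derivatives are operator norms.

**Lemma 7.** *For every protocol there are functions $f=f_\Theta$ with the following properties, in the limit $d\to\infty$ followed by $\Theta\to\infty$.*

1. *The leapfrog error for (4) at step size $2\ell\,\Theta^{1/2}d^{-1/4}$ is represented by a variable converging to $W_\ell$, uniformly over the available $\ell\in J$.*
2. *As a function of $q$, $f=V_1(x)+V_2(x,v)$. Uniformly in $q$, the spectrum of $\nabla^2V_1$ lies within $o(1)$ of $[-10^{-3}\Omega,\Omega]$, each higher derivative of $V_1$ is $o(1)$, and*
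$$\|\nabla^kV_2\|\le\max_i(\nu_i/T)^k\,\|\nabla_y^kP\|_\infty+o(1)\qquad\text{for each }k\ge2.$$

## 3. Attaining the Bounds and the Minimax Step Size

**Theorem 8.** *Let an error profile and a cost profile for it be given.*

**(i)** *Both are attained by a sequence with $\epsilon_j\to0$, times $\tau_j\in\frac\pi2+2\pi\mathbb N$, and smooth potentials satisfying*
$$\sup_q\big\|\nabla^k\big(V_j(q)-\tfrac12|q|^2\big)\big\|\longrightarrow0\qquad\text{for every }k\ge2.$$

**(ii)** *If every $\lambda_\ell$ is Gaussian, both are also attained by a sequence with $\epsilon_j\to0$, $\tau_j=\pi/2$, and smooth potentials satisfying $\frac12I\preceq\nabla^2V_j\preceq400I$.*

*Proof.* Fix $j$, and take $g_\ell$ from Lemma 2 with $J=[1/j,j]$ and $\delta=1/j$. For (i) choose a protocol by Lemmas 3 and 4, with $M$ as in Lemma 4. For (ii) use Lemma 5 and $M=0$. Apply Lemma 7 and set $\epsilon_j=2\Theta^{1/2}d^{-1/4}$. Choosing the parameters in this order, with $d$ last, we obtain $\epsilon_j\le1/j$ and

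$$\operatorname{dist}(\Delta,g_\ell)\le j^{-2}\quad\text{at every available step size }\ell\epsilon_j\text{ with }\ell\in J. \tag{6}$$

In case (i), letting $L\to\infty$ gives $\Omega\to0$, $\nu_i/T\to1$ and $\nabla_y^kP\to0$. We may therefore make the derivatives of $V-\frac12|q|^2$ of orders $2,\dots,j$ smaller than $1/j$. In case (ii) we have $\Omega=396$ and $\nu_i/T\in\{2,4\}$, which gives the stated Hessian bounds.

To control large step sizes, append $d'=\lceil j^{-2}\epsilon_j^{-4}\rceil$ independent standard normal coordinates. This preserves the derivative bounds and adds an independent term $\Delta'$ to the error. On each new coordinate, $n$ leapfrog steps act by a matrix $S$ with determinant one, equal diagonal entries, and off-diagonal entries summing to

$$\gamma=\tfrac14\epsilon^3\,\Upsilon_{n-1}(1-\epsilon^2/2),$$

where $\Upsilon_{n-1}$ is the Chebyshev polynomial of the second kind. Thus $\operatorname{tr}S^{\mathsf T}S=2+\gamma^2$, and a Gaussian integral gives

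$$\mathbb Ee^{t\Delta'}=\big(1+t(1-t)\gamma^2\big)^{-d'/2} \tag{7}$$

whenever the bracket is positive. For $\epsilon\le1$ we have $\gamma=\epsilon^2\sin(n\alpha)/(4\sqrt{1-\epsilon^2/4})$, where $\alpha=2\arcsin(\epsilon/2)$.

*Condition (a).* If $\ell_j\to\ell\in(0,\infty)$ then $d'\gamma^2\to0$. By (7) with $t=-1,-2$, we get $e^{-\Delta'}\to1$ in $L^2$. Every subsequence has a further subsequence along which the values $\rho(\ell_j)$ converge to some $\rho$. Along it, (6) and independence give $\Delta+\Delta'\to g_{\ell,\rho}$, and Lemmas 1 and 2 give $N[g_{\ell,\rho}]=N(\ell)$. Lemma 1 now proves (a) and the convergence of $N$.

*Condition (b).* Since $\mathbb Ee^{\Delta'}=1$ and $\min(1,\cdot)$ is concave, adding $\Delta'$ cannot increase $a$. Hence (6) gives $\ell a\le\ell a(\ell)+1/j$ for $1\le\ell\le j$. For $\ell>j$ we use

$$a\le\mathbb Ee^{(\Delta+\Delta')/2}\le(1+\gamma^2/4)^{-d'/2}.$$

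Because $\sin\tau=1$, there is $n_0(\tau)$ such that $\epsilon^2/5\le\gamma\le1$ for $n\ge n_0$. For these $n$,

$$\ell a\le\ell e^{-d'\gamma^2/10}\le\ell e^{-\ell^2/250}.$$

For each of the finitely many $n<n_0$ we have $\gamma\ne0$, since $\epsilon$ is a rational multiple of $\pi$ and the roots of $\Upsilon_{n-1}$ are algebraic. For these $n$, the acceptance $a$ is exponentially small in $d$ while $\ell=O(d^{1/4})$. Increasing $d$ ensures $\ell a\le1/j$, which completes (b). ∎

Now suppose that a user knows the error profile and must choose $\ell$. The *regret* of this choice on a sequence is the upper limit of the cost of using $\lceil\tau_j/(\ell\epsilon_j)\rceil$ steps, divided by the least cost over all $n\ge1$.

**Corollary 9.** *For any error profile, the supremum of the regret of $\ell$ over all sequences with that profile is*
$$\frac{U(\ell)}{\ell}\,\max_{\ell'>0}\ell'a(\ell'). \tag{8}$$
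*The supremum is unchanged if we allow only sequences as in Theorem 8(i), or, for Gaussian laws, as in Theorem 8(ii). The minimax choices are exactly the minimizers of the upper bound $U(\ell)/\ell$.*

*Proof.* In units of $\tau_j/\epsilon_j$ the cost is $N/\ell_j$. By (1) and (b) it diverges when $\ell_j\to0$ or $\ell_j\to\infty$. Optimal choices therefore stay in a compact interval, and (1) and (a) bound the regret by (8).

If the sequence has a cost profile, the same argument shows that the least cost tends to $\min N(\ell')/\ell'$ and that optimal choices accumulate only at minimizers. Given $\ell'\ne\ell$, choose a cost profile with $N(\ell)=U(\ell)$ and $N(\ell')=1/a(\ell')$. Theorem 8 supplies a sequence with regret at least $U(\ell)\ell'a(\ell')/\ell$. Taking the supremum over $\ell'$ gives (8). ∎

Up to a rescaling of $\ell$, the profile used by Betancourt et al. for second-order integrators is $\lambda_\ell=\mathcal N(-2\ell^4,4\ell^4)$. For this profile,

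$$a(\ell)=2\Phi(-\ell^2),\qquad U(\ell)=\Phi(-\ell^2)+e^{4\ell^4}\Phi(3\ell^2). \tag{9}$$

Evaluating (8) numerically gives the following values. The minimum is at acceptance probability 0.801.

| Target acceptance probability | 0.6 | 0.651 | 0.801 | 0.9 |
|---|---|---|---|---|
| Worst-case regret | 1.89 | 1.56 | 1.22 | 1.41 |

The true optimum need not lie between the minimizers of the two bounds. The function $\ell a(\ell)$ is strictly log-concave in $\ell^2$, so the equation $1/(\ell a(\ell))=\min_{\ell'}U(\ell')/\ell'$ has two solutions. Their acceptance probabilities are $a_-\approx0.385$ and $a_+\approx0.863$.

**Corollary 10.** *For every sequence with the error profile $\mathcal N(-2\ell^4,4\ell^4)$, all limit points of the optimal acceptance probability lie in $[a_-,a_+]$. Every value in $(a_-,a_+)$ is the limit for some sequence as in Theorem 8(ii).*

*Proof.* By (1), a limit $\ell$ of optimal choices satisfies $1/(\ell a(\ell))\le\min U(\ell')/\ell'$. Conversely, suppose that this inequality is strict at $\ell_0$, and define

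$$\frac{N(\ell)}\ell=\min\left\{\frac{U(\ell)}\ell,\ \max\left(\frac1{\ell a(\ell)},\ \frac1{\ell_0a(\ell_0)}+|\ell-\ell_0|\right)\right\}.$$

This is a cost profile whose cost is uniquely minimized at $\ell_0$. ∎

When the error profile is unknown, no target acceptance probability has bounded regret.

**Corollary 11.** *Let $a_0\in(0,1)$, $\delta>0$ and $B\ge1$.*

1. *There is a sequence as in Theorem 8(i), with the standard acceptance curve $a(\ell)=2\Phi(-\ell^2)$, whose optimal acceptance probability tends to $a_0$. On it, every $\ell$ with $|a(\ell)-a_0|\ge\delta$ has regret at least $B$.*
2. *There is a sequence as in Theorem 8(ii), with $a(\ell)$ strictly decreasing and $N(\ell)=1/a(\ell)$, on which tuning to $a_0$ has regret at least $B$.*

*Proof.* For the first claim, let $a(\ell_0)=a_0$ and set

$$\frac{N(\ell)}\ell=\max\left(\frac1{\ell a(\ell)},\ \frac1{\ell_0a_0}+B'|\ell-\ell_0|\right).$$

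For large $B'$ this has the required minimum and regret, so it remains to find an error profile that allows it. Put $e^x=2N/(1-a)$ and $t=(1-a)/(1-e^{-x})$. Let $\lambda_\ell$ have mass $t$ at $-x$, mass $te^{-x}$ at $x$, and the remaining mass at zero. The remaining mass is nonnegative because $e^x\ge2/a$. This law is balanced, has acceptance probability $a$, and has $U=1+2N\ge N$.

For the second claim, choose a continuous, strictly decreasing $a(\ell)\in(0,1)$ with $a(1)=a_0$, $a(2B)=a_0/2$ and $\ell a(\ell)\to0$. Take Gaussian laws with $\sigma=-2\Phi^{-1}(a/2)$, and $N=1/a$. The cost at $\ell=1$ is $B$ times the cost at $\ell=2B$. ∎

## 4. Limitations of the Construction

The examples do not rely on numerical instability. Their Hessians are bounded, and for each fixed $\ell$ the step sizes tend to zero and the errors are tight. Nor do they conflict with small-step expansions for a fixed target. They show that, on the scale of step sizes relevant to tuning, such expansions are not uniform over smooth, well-conditioned targets.

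The examples do rely on resonance, because five radii must return to their starting values at time $\tau$. We prove nothing about randomized or position-dependent integration times, or about other integrators. The dimensions required are very large, and in Theorem 8(i) the integration time grows along the sequence.

The cost studied here measures the wait for an accepted move, not the mixing time. Accepted moves in our examples are large. The perturbing force on each block is bounded uniformly in $d$ and $\tau$ is a quarter period modulo $2\pi$, so a proposal replaces $x_b$ by its fresh momentum with a relative error that vanishes as $d\to\infty$. The five radii, however, barely change.

Finally, Corollary 9 concerns rules that use only the marginal laws of the error. A rule that also records the lengths of runs of rejections has direct information about $N$ and may do better.

## 5. Conclusions and Future Work

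For fixed-time leapfrog, the symmetry (2) and the inequalities (1) are the only constraints on regular scaling limits, even for potentials whose Hessians are arbitrarily close to the identity. The upper bound of Betancourt et al. is thus the best possible bound in terms of the law of the error, and minimizing it is minimax for every error profile. Turning that rule into a fixed acceptance probability requires knowledge of the profile, which smoothness and convexity do not provide.

The natural next problem is the same classification for a randomized integration time. It would show how much of the gap between the bounds randomization removes.

## A. Proofs

### A.1 Interpolating Between the Bounds

*Proof of Lemma 1.* The function $t\mapsto\min(1,1/t)$ is 1-Lipschitz, which handles $a$. The claims about the law and $U$ are immediate. If $X_j\to X$, then $\mathbb E[\min(1,e^{X_j})\mid\mathcal F]$ converges in probability to the corresponding positive variable for $X$. The reciprocals are at most $\mathbb E[\max(1,e^{-X_j})\mid\mathcal F]$, so they are uniformly integrable and their means converge. ∎

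*Proof of Lemma 2.* Weak continuity gives $Q_{\ell_j}(u_j)\to Q_\ell(u)$ whenever $(\ell_j,u_j)\to(\ell,u)$ and $Q_\ell$ is continuous at $u$. Thus $g_{\ell,\rho}$ is continuous in probability. Continuity of $U(\ell)$ supplies uniform integrability.

For a Brownian motion $Z$, consider the positive martingale

$$\mathcal M_t=\mathbb E\big[\min(1,e^{Q_\ell(\Phi(Z_1))})\mid Z_t\big].$$

Then $N[g_{\ell,\rho}]=\mathbb E[1/\mathcal M_\rho]$. This is nondecreasing in $\rho$, equals $1/a(\ell)$ at $\rho=0$, and equals $U(\ell)$ at $\rho=1$. The equation $N[g_{\ell,\rho}]+\delta\rho=N(\ell)$ therefore has a unique solution $\rho(\ell)$. It is continuous by Lemma 1, uniqueness and compactness. ∎

### A.2 Producing an Error with Driven Oscillators

We use the following form of the Basic Lemma of Katok (1973), and recall its proof.

**Lemma 12.** *Let $(S_\alpha)$ and $(F_\alpha)$ be finite measurable partitions of an open ball in $\mathbb R^{2m}$, with $\operatorname{vol}S_\alpha=\operatorname{vol}F_\alpha$. For every $\delta>0$ there is a smooth time-dependent Hamiltonian, compactly supported in the ball, whose flow map $A$ satisfies $\operatorname{vol}(AS_\alpha\,\triangle\,F_\alpha)<\delta$ for all $\alpha$.*

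*Proof.* Up to arbitrarily small volume, both partitions consist of cubes from a fine, face-connected grid inside the ball, with equally many cubes in corresponding parts. Every permutation of the cubes is a product of transpositions of adjacent cubes. It therefore suffices to exchange two adjacent cubes up to arbitrarily small volume.

Their union is a rectangle in one conjugate plane times a cube in the other variables. Take a smooth, centrally symmetric convex region that nearly fills the rectangle. Let $I$ at a point be the area of the dilate of this region whose boundary passes through that point. The flow of $I$ has period one, so by symmetry the time-one map of $I/2$ is reflection through the center. Cut off this Hamiltonian by a function of $I$ near the center and the boundary, and by a function of the other variables. The resulting map makes the exchange. ∎

*Proof of Lemma 3.* **One value of $\ell$.** Write $g=g_\ell$. We choose, in order, a large $B$, a small mesh $\mu$ with $1/\mu\in\mathbb N$, and any sufficiently large $m$.

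Round $g$ to the nearest multiple of $\mu$, with ties toward zero, and replace results of modulus greater than $B$ by zero. The resulting variable $g'$ is close to $g$ for large $B$ and all small $\mu$. By (2),

$$e^{k\mu-\mu/2}\,\mathbb P(g'=k\mu)\le\mathbb P(g'=-k\mu)\le e^{k\mu+\mu/2}\,\mathbb P(g'=k\mu).$$

Let $g''(z)=g'(\sqrt{2m}\,z/|z|)$. Since $g'$ is a step function of a fixed linear form, $\mathbb P(g''\ne g')\to0$ as $m\to\infty$. Divide the ball $\{h<2m\}$ into cells

$$C_{i,k}=\{i\mu\le h<(i+1)\mu,\ g''=k\mu\}.$$

Because $g''$ depends only on direction, $\operatorname{vol}C_{i,k}$ is proportional to $((i+1)^m-i^m)\,\mathbb P(g''=k\mu)$. Uniformly for $|i\mu-m|\le m^{2/3}$ and $|k\mu|\le B$,

$$\frac{(i-k+1)^m-(i-k)^m}{(i+1)^m-i^m}\longrightarrow e^{-k\mu}.$$

For these $i$, and for $k>0$ with $\mathbb P(g'=k\mu)>0$, the volumes of $C_{i,k}$ and $C_{i-k,-k}$ therefore agree within a factor $e^\mu$ once $m$ is large. Trim the larger cell so that the volumes are equal, and declare the two sets a pair. In each shell $\{i\mu\le h<(i+1)\mu\}$, split everything left over into two sets of equal volume and pair these too.

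The Gaussian density varies by at most a factor $e^\mu$ on a shell, and $h$ has mean and variance $m$. Hence the leftover points with $g''\ne0$, together with the exterior of the ball, have probability $O(\mu)+o(1)$.

Denote the pairs by $(S_\alpha,S_\alpha')$. Partition the half of the ball where $w_1>0$ into sets $F_\alpha$ with $\operatorname{vol}F_\alpha=\operatorname{vol}S_\alpha$. Lemma 12 gives a map $A$ that approximately sends $S_\alpha$ to $F_\alpha$ and $S_\alpha'$ to $RF_\alpha$. Then $A^{-1}RA$ exchanges the two sets of each pair, except on a set $E$ whose volume is as small as we please.

Let $X=h-h\circ A^{-1}RA$. On $E$ we have $|X|\le2m$. Off $E$ we have $|X|\le B+\mu$, and $|X-g''|\le\mu$ except with probability $O(\mu)+o(1)$. Consequently

$$\operatorname{dist}(X,g')\le e^{B+1}\big(O(\mu)+o(1)\big)+(e^{2m}+e^B)\,\mathbb P(E),$$

which our order of choices makes arbitrarily small. After reparametrizing time, the Hamiltonian generating $A$ is compactly supported in $0<s<\pi$.

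**All values of $\ell$.** Take a grid $(\ell_i)$ in $J$ that includes its endpoints and has small spacing $\beta<\min J$. Use a common $m$ to obtain Hamiltonians $K_i(s,z)$ for the variables $g_{\ell_i}$. Add one more oscillator $z_*$ and let $\zeta=e^{-|z_*|^2/2}$, which is uniform on $(0,1)$ and independent of $z$. Choose $\chi\in C_c^\infty(0,1)$ equal to one outside a set of measure $\delta'$, and put

$$K=\chi(\zeta)\sum_i\chi\!\left(\zeta+\frac{\ell-\ell_i}\beta\right)K_i(s,z).$$

Both this flow and $R$ conserve $\zeta$, so $z_*$ contributes nothing to the change in energy. For every $\ell\in J$, with probability at least $1-2\delta'$, the vector $z$ follows the flow of a single $K_i$ with $|\ell-\ell_i|<\beta$. Otherwise the change in energy is still at most $2m$ in modulus. Since $g_\ell$ is uniformly continuous on $J$, choosing $\beta$ first and $\delta'$ last proves the lemma, with $m+1$ oscillators. ∎

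*Proof of Lemma 4.* For angles $\phi\in(\mathbb R/2\pi\mathbb Z)^m$, let $\Pi_\phi z=(y_i\cos\phi_i+w_i\sin\phi_i)_i$. Write $K$ as the integral of its Fourier modes in $z$, with amplitudes $\widehat K$, using polar coordinates $(\varrho_i,\phi_i)$ in each conjugate plane. This expresses $K(\ell,s,z)$ as the average over $\phi$ of $\kappa(\ell,s,\phi,\Pi_\phi z)$, where

$$\kappa(\ell,s,\phi,y)=(2\pi)^m\operatorname{Re}\int_{(0,\infty)^m}\widehat K(\ell,s,\varrho,\phi)\,e^{\mathrm i\varrho\cdot y}\prod_i\varrho_i\,d\varrho.$$

Rapid decay of $\widehat K$ makes $\kappa$ smooth and bounded, with bounded derivatives. Define $P(\ell,s,y)=M^{-1}\kappa(\ell,s,s\nu,y)$ for $s\le\pi$ and extend it symmetrically. This is a protocol with the stated bounds.

Let $\mathcal X(\ell,s,\phi,z)$ be the Hamiltonian vector field of $z\mapsto\kappa(\ell,s,\phi,\Pi_\phi z)$. It is bounded and Lipschitz, and its average over $\phi$ is the vector field of $K$. In the frame rotating with the free motion, (3) on $[0,\pi]$ becomes

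$$z'=\operatorname{diag}(\nu_i/M)\,\mathcal X(\ell,s,s\nu,z).$$

Here $\nu_i/M\to1$. For each nonzero $k\in\mathbb Z^m$, the number $k\cdot\nu$ is a nonconstant polynomial in $L$, so $|k\cdot\nu|\to\infty$. Approximating by trigonometric polynomials in $\phi$ and applying the Riemann–Lebesgue lemma gives, along any trajectory $\bar z$ of $K$,

$$\int_0^s\big(\mathcal X(\ell,t,t\nu,\bar z(t))-\bar z'(t)\big)\,dt\longrightarrow0.$$

The convergence is uniform in $s\le\pi$, $\ell\in J$ and bounded initial points.

Every $\nu_i$ is even, so the two frames agree at $s=\pi$. Gronwall's inequality, applied forward and backward in time, shows that the flow map $\widetilde A_\ell$ of (3) over $[0,\pi]$ and its inverse converge to $A_\ell$ and $A_\ell^{-1}$, uniformly in $\ell$ and on bounded sets.

By the symmetry of $P$, the flow over $[\pi,2\pi]$ is $R\widetilde A_\ell^{-1}R$. Thus $W_\ell=h-h\circ\widetilde A_\ell^{-1}R\widetilde A_\ell$ converges to the stated limit. The maps $\widetilde A_\ell^{\pm1}$ move points by a distance bounded independently of $L$. Hence $|W_\ell|\le C(1+|z|)$, which gives uniform integrability. ∎

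*Proof of Lemma 5.* Take $P=-\sum_{i=1}^2F_i(\ell,s)\,B\sin(y_i/B)$, where the $F_i$ are smooth and have the support and symmetry required of a protocol. Then $\nabla_y^2P=O(1/B)$. As $B\to\infty$ the forces converge locally uniformly to $F_i$. They are also uniformly bounded, so $|W_\ell|\le C(1+|z|)$.

By variation of constants and the symmetry of $F_i$, the limiting flow map is

$$(y_1,w_1,y_2,w_2)\mapsto(c_1-y_1,\,-w_1,\,y_2,\,w_2+c_2),$$

where $c_1=\frac12\int_0^{2\pi}F_1\sin(s/2)\,ds$ and $c_2=\int_0^{2\pi}F_2\cos s\,ds$. Therefore

$$W_\ell\longrightarrow c_1y_1-c_2w_2-\tfrac12(c_1^2+c_2^2)$$

uniformly on $J$. The coefficients $c_1,c_2$ can be any smooth functions on $J$. Choose them close to $\sigma\sqrt\rho$ and $-\sigma\sqrt{1-\rho}$, where $\sigma(\ell)^2$ is the variance of $\lambda_\ell$. ∎

### A.3 Driving the Oscillators with the Leapfrog Integrator

*Proof of Lemma 6.* Constants may depend on $f$, $\nu$, $\tau$ and the range of $\theta$, but not on $d$. Note that $d^{-1/2}=O(\epsilon^2)$.

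**Initial variables.** Let $p_b$ be the momentum of $x_b$ and $w$ the momentum of $v$. Put

$$\xi_b=\frac{p_b\cdot x_b}{|x_b|},\qquad \eta_b=\frac{|p_b|^2-\xi_b^2-d}{2\sqrt d}.$$

By rotational symmetry $\Delta$ is a function of $Y=(r,y,\xi,\eta,w)$, and $(\xi,\eta,w)$ is independent of $q$.

Normalized chi-squared laws converge in total variation, and $f$ is bounded. Hence $(r,y)$ and $(\xi,\eta,w)$ converge in total variation to the initial variables of (5), with $\xi=\dot r(0)$. We may generate them from position and momentum variables respectively, so that they equal their limits with probability tending to one.

**Dynamics.** A leapfrog step for $V$ is a half kick by $f$, a leapfrog step for the quadratic part of (4), and another half kick by $f$. Let $\beta=\sqrt{1-\epsilon^2/4}$. In each block define

$$u=\frac{x\cdot p}{\sqrt d},\qquad c=\frac{|p|^2+\beta^2|x|^2-2\beta^2d}{\sqrt d}.$$

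The quadratic step rotates $(\beta x,p)$ through the angle $\alpha=2\arcsin(\epsilon/2)$. It therefore conserves $c$ and rotates $(4\beta^2r-c,\,2\beta u)$ through $2\alpha$.

A half kick subtracts $\frac\epsilon2(\partial_rf)\,x/\sqrt d$ from $p$. Since $r$ is bounded wherever $\partial_rf\ne0$, the kick changes

* $u$ by $-\frac\epsilon2\partial_rf+O(\epsilon^3)$;
* $\frac12|p|^2$ by $-\frac\epsilon2u\,\partial_rf+O(\epsilon^2)$;
* $c$ by $O(\epsilon^3(1+|u|))$.

Write $X=(r,u,c,y,w)$. Up to $O(\epsilon^2(1+|X|))$, a full step is thus an Euler step for

$$\dot r_b=u_b,\qquad\dot u_b=c_b-4r_b-\partial_{r_b}f,\qquad\dot c_b=0,$$

together with the oscillator equations in (5). This system is globally Lipschitz, so the error at time $\tau$ is $O(\epsilon(1+|X(0)|))$.

Let $E$ be the event that all of $|r_b|,|\xi_b|,|\eta_b|$ are at most $\sqrt d$. On $E$ we have $|X(0)|\le C(1+|Y|)$. Moreover $u_b(0)=\xi_b$ and $c_b(0)=\theta+2r_b+2\eta_b$ up to $O(\epsilon^2(1+|Y|^2))$, which matches (5).

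**Energy.** Consider

$$H-\frac{\epsilon^2}8\sum_b|x_b|^2=\frac12\sum_b\big(|p_b|^2+\beta^2|x_b|^2\big)+h(z)+f(r,y).$$

In one step the first term on the right changes by $-\epsilon\sum_bu_b\partial_{r_b}f$, the second by $-\epsilon\sum_i(\nu_i/T)w_i\partial_{y_i}f$, and the third by minus the sum of these. Each statement holds up to $O(\epsilon^2(1+|X|^2))$. Since $\epsilon^2|x_b|^2/8$ equals $\theta r_b$ plus a constant, summing over the steps gives

$$|\Delta-\Delta_\theta(Y)|\le C\epsilon(1+|Y|^2)\quad\text{on }E. \tag{10}$$

This proves convergence in probability, uniformly in $\theta$.

**Tails.** Define

$$\Sigma=|y|^2+|w|^2+|\xi|^2+\sum_b\Big(\min(r_b^2,\sqrt d\,|r_b|)+\min(\eta_b^2,\sqrt d\,|\eta_b|)\Big).$$

Bernstein's inequality for chi-squared variables and the boundedness of $f$ give $\sup_d\mathbb Ee^{c_0\Sigma}<\infty$ for some $c_0>0$. On $E$ we have $\Sigma=|Y|^2$ and $|\Delta_\theta(Y)|\le C(1+|Y|)$.

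Off $E$ we have $\Sigma\ge d$, so $1+|q|^2+|p|^2\le C\Sigma$. The gradient of $V$ is Lipschitz and bounded at the origin, uniformly in $d$. Each step therefore changes $H$ by $O(\epsilon^2(1+|q|^2+|p|^2))$, and $1+|q|^2+|p|^2$ grows by at most a constant factor along the trajectory. Thus $|\Delta|\le C\epsilon\Sigma$ off $E$.

Together with (10), this gives $|\Delta|\le C(1+\sqrt\Sigma+\epsilon\Sigma)$ everywhere. Hence $e^{-\Delta}$ is uniformly integrable for large $d$. ∎

*Proof of Lemma 7.* **Reading the time and step size from the radii.** Define

$$\Gamma_b(\ell,s)=\ell^2\big(1-\cos((2M+b)s)\big)/\omega_b^2,\qquad b=1,\dots,5.$$

The differences

$$D_b=\omega_{b+1}^2\Gamma_{b+1}-\omega_b^2\Gamma_b=2\ell^2\sin(s/2)\sin\big((2M+b+\tfrac12)s\big)$$

satisfy $D_{b-1}+D_{b+1}=2D_b\cos s$. For $0<s<\pi$, the numbers $D_2$ and $D_3$ cannot both vanish. Hence

$$\cos s=\frac{(D_1+D_3)D_2+(D_2+D_4)D_3}{2(D_2^2+D_3^2)},\qquad
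\ell^2=\frac{\sum_b\omega_b^2\Gamma_b}{\sum_b\big(1-\cos((2M+b)s)\big)}.$$

These formulas define a smooth left inverse $\Lambda$ of $\Gamma$ on an open set $O\subset\mathbb R^5\setminus\{0\}$ that contains $\Gamma((0,\infty)\times(0,\pi))$.

Choose $\chi\in C_c^\infty(O)$ with values in $[0,1]$, equal to one on the image under $\Gamma$ of the $(\ell,s)$-support of $P$. Let $G(\cdot,y)=\chi(\cdot)P(\Lambda(\cdot),y)$. This function vanishes when its first argument is small or large. By continuity and symmetry,

$$G(\Gamma(\ell,s),y)=P(\ell,s,y)\qquad(\ell>0,\ 0\le s\le2\pi).$$

**The potential.** Fix an even $\psi\in C_c^\infty(\mathbb R)$ with $\psi\ge0$, $\psi(r)=r^2/2$ for $|r|\le1$, and $-10^{-3}\le\psi''\le1$. To construct it, let $\psi'$ on $(0,\infty)$ be a positive hump followed by a negative hump of equal area, with slopes in this range. Set

$$f_\Theta(r,y)=\sum_b(\omega_b^2-4)\,\Theta^4\psi(r_b/\Theta^2)+G(r/\Theta,y),$$

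and call the two terms $V_1$ and $V_2$. Wherever $f_\Theta$ depends on $r_b$, we have $|\nabla r_b|\to1$ and $\|\nabla^2r_b\|\to0$ uniformly as $d\to\infty$. The second assertion of the lemma follows from the chain rule.

**The excursion.** By Lemma 6 it remains to show that $\Delta_\theta\to W_\ell$ for $\theta=\Theta\ell^2$. Constants below are independent of $\Theta$, and $Y$ denotes the initial variables of (5).

The functions $f_\Theta$ are uniformly bounded below and converge pointwise to $\frac12\sum_b(\omega_b^2-4)r_b^2$. Thus $Y$ has uniformly sub-Gaussian tails, and $(r(0),y(0))$ converges in total variation to a Gaussian vector whose $y$-part is standard. We may take $y(0)$ equal to the initial position of the protocol with probability tending to one.

As long as every $|r_b|\le\Theta^2$,

$$\ddot r_b+\omega_b^2r_b=\Theta\ell^2+2r_b(0)+2\eta_b+O(1/\Theta).$$

Variation of constants gives

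$$r_b(t)=\Theta\,\Gamma_b(\ell,t/T)+\bar r_b(t)+O(1/\Theta), \tag{11}$$

together with the differentiated formula. Here $\bar r_b$ is $\tau$-periodic and of size $O(|Y|)$.

If $|Y|\le\Theta^{3/2}$ and $\Theta$ is large, (11) keeps the solution inside the region $|r_b|\le\Theta^2$. Then $r_b$ and $\dot r_b$ return at time $\tau$ to within $O(1/\Theta)$ of their initial values, so $|\Delta_\theta|\le C$. If $|Y|>\Theta^{3/2}$, Gronwall's inequality gives $|\Delta_\theta|\le C\Theta|Y|\le C\Theta^{-1/2}|Y|^2$. Hence $e^{-\Delta_\theta}$ is uniformly integrable for large $\Theta$.

Finally, (5) conserves

$$\sum_b\Big(\tfrac12\dot r_b^2+2r_b^2-2(r_b(0)+\eta_b)r_b\Big)+f_\Theta(r,y)+h(z)-\theta\sum_br_b.$$

For bounded $Y$ and large $\Theta$, the term $G$ vanishes at both ends of the trajectory. The first two terms of this expression therefore change by $O(1/\Theta)$, and

$$\Delta_\theta=h(z(0))-h(z(\tau))+O(1/\Theta).$$

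By (11), $r(t)/\Theta\to\Gamma(\ell,t/T)$. Gronwall's inequality then shows that $z(Ts)$ converges to the solution of (3), uniformly for $\ell\in J$ and bounded $Y$. Thus $\Delta_\theta\to W_\ell$ uniformly on $J$. ∎

## References

Bédard, M. (2008). Optimal acceptance rates for Metropolis algorithms: moving beyond 0.234. *Stochastic Processes and their Applications* 118.

Berger, P. and Turaev, D. (2022). Generators of groups of Hamiltonian maps. arXiv:2210.14710.

Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M. and Stuart, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19, 1501–1534.

Betancourt, M., Byrne, S. and Girolami, M. (2014). Optimizing the integrator step size for Hamiltonian Monte Carlo. arXiv:1411.6669.

Calvo, M. P., Sanz-Alonso, D. and Sanz-Serna, J. M. (2021). HMC: reducing the number of rejections by not using leapfrog and some results on the acceptance rate. arXiv:1912.03253.

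Crooks, G. E. (1999). Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Physical Review E* 60.

Dinh, V. C., Ho, L. S. T. and Nguyen, C. V. (2024). Hamiltonian Monte Carlo on ReLU neural networks is inefficient. arXiv:2410.22065.

Dobson, P., Sanz-Serna, J. M. and Zygalakis, K. C. (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

Duane, S., Kennedy, A. D., Pendleton, B. J. and Roweth, D. (1987). Hybrid Monte Carlo. *Physics Letters B* 195.

Katok, A. B. (1973). Ergodic perturbations of degenerate integrable Hamiltonian systems. *Mathematics of the USSR-Izvestiya* 7.

Kazandjian, B., Pozzoli, E. and Sigalotti, M. (2025). Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960.

Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*. arXiv:1206.1901.

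Sherlock, C. and Roberts, G. (2009). Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli* 15.

Turaev, D. (2003). Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity* 16.

Vogrinc, J. and Kendall, W. S. (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Annals of Applied Probability* 31.
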